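# Pooled Arbitration in Prediction Markets: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction market can be settled by a vote among arbiters who also trade in it, provided that a peer prediction reward outweighs what they could gain by lying. This reward is usually financed one market at a time, although an arbiter cannot stake the same money in every market at once. We ask how large a common pot is needed to settle $T$ independent markets with $m$ arbiters. If an arbiter can afford $\bar n$ shares in total, the answer has order $\bar n(1+\sqrt{T/\log m})$, against order $\bar nT$ for separate settlement. We extend this law to general limits on portfolios, and prove that a winner-take-all tournament is exactly optimal for markets that are symmetric between their two outcomes. The saving disappears if votes are published market by market.

## 1 Introduction

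A decentralized prediction market has no trusted party to announce what happened. Freeman, Lahaie and Pennock (2017), henceforth FLP, let each share pay the fraction of arbiters who vote that the event occurred. Since the arbiters may secretly hold shares, trading fees fund a peer prediction mechanism that makes lying unprofitable. If an arbiter's budget buys at most $\bar n$ shares, and $\delta$ measures the correlation between arbiters' signals, then a pot of $2\bar n/\delta$ suffices for any number of arbiters.

A platform, however, runs many markets. Applied to $T$ of them, the FLP bound becomes $2\bar nT/\delta$, because each market is defended against the arbiter's entire budget. One might hope to pay for this defense only once. The difficulty is that the platform does not know where the stake lies, and one lie is hard to notice among $T$ noisy reports. In this paper we determine the cost of settling the markets together. There are three main findings.

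The first is a *square-root law*. A simple rule that uses the same information as FLP needs a pot of only $(2\bar n/\delta)\sqrt{3T-2}$. More generally, suppose that an arbiter can hold up to $N_t$ shares in market $t$ and up to $\Lambda$ shares overall. Up to constants that depend only on signal quality, the smallest pot over all payment rules is
$$\max\Big\{\Lambda,\ \frac{\|N\|_2}{\sqrt{\ln m}}\Big\}.$$
Thus the number of arbiters, which drops out of the FLP bound, matters once markets are pooled.

The second is an *exact solution* for markets that are symmetric between the two outcomes. Against arbiters with a budget, it is optimal to award the whole pot in a tournament. For identical markets in the standard two-state model, the winner is the arbiter with the largest posterior expected number of correct reports.

The third is that *ballots must be sealed*. If each market's votes are published before the next vote, every truthful rule costs at least $\|N\|_1$, even if all payments are deferred to the end.

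**Related Work.** Goel, Filos-Ratsikas and Faltings (2020) also scale peer prediction rewards to overcome an interest in the outcome. Wuthrich, York and Parkes (2023) bound the manipulation of a decision by agents with competing incentives. Liu et al. (2026) settle batches of markets using shared collateral. They handle coalitions, which we do not, but they rely on a trusted reviewer, and their collateral requirement is additive across markets. To our knowledge, neither a sublinear pot nor a matching lower bound was known for settlement by interested arbiters.

Several of our tools come from contract theory. Abreu, Milgrom and Pearce (1991) show that delaying information allows one punishment to deter many deviations, and Laux (2001) shows that combining projects reduces limited-liability rents. Paying on likelihood ratios goes back at least to Holmström (1979). Square-root limits on influence appear in Al-Najjar and Smorodinsky (2000) and Sugaya and Wolitzky (2023). The logarithm in our lower bound arises as in the level-one inequality of Talagrand (1996).

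In information elicitation, Hartline et al. (2023) use truncated and threshold scores to reward effort on many verifiable tasks, and Zhang and Schoenebeck (2023) use peer prediction tournaments to reduce the cost of effort. We borrow the rounding of scores to lotteries from Miller, Resnick and Zeckhauser (2005) and Zhang et al. (2025), and the bonus-minus-penalty form of a score from Dasgupta and Ghosh (2013). Our problem is to deter every set of lies, at every realization of the signals, from a pot that is never exceeded.

## 2 Preliminaries

There are $m\ge3$ risk-neutral arbiters and $T$ markets. Arbiter $i$ receives a signal $x_{it}\in\{0,1\}$ about market $t$ and reports $\hat x_{it}\in\{0,1\}$. A share in market $t$ pays $\frac1m\sum_i\hat x_{it}$.

**Signals.** Each market has a hidden parameter $\theta_t\in[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$. The parameters are independent, and their distributions at the close of trading are commonly known. Given the parameters, the signals are independent with $\Pr(x_{it}=1)=\theta_t$. In the standard two-state model, $\theta_t$ takes one value if the event occurred and another if it did not. We write $P_t$ for the law of the profile $x_t=(x_{1t},\dots,x_{mt})$.

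Let $\mu^t=\mathbb E\theta_t$, and let $\mu_1^t$ and $\mu_0^t$ be the probabilities that a peer's signal is 1, given that one's own is 1 or 0. The *update strength* is
$$\delta_t=\mu_1^t-\mu_0^t=\frac{\operatorname{Var}\theta_t}{\mu^t(1-\mu^t)}.$$
We assume that $\delta=\min_t\delta_t>0$.

**Portfolios.** Each arbiter holds a hidden portfolio $n$ from a compact set $K\subset\mathbb R^T$ that is closed under changing the signs of coordinates. For $D\subseteq[T]$, let
$$\Lambda(D)=\max_{n\in K}\sum_{t\in D}|n_t|,\qquad N_t=\Lambda(\{t\})>0,\qquad \Lambda=\Lambda([T]).$$
We call $K$ a *budget set* if $K=\{n:\sum_t|n_t|/N_t\le1\}$. In that case $\Lambda(D)=\max_{t\in D}N_t$.

In FLP, a trading fee $f$ makes each share, long or short, carry a worst-case loss of at least $f/(1+f)$. An arbiter who can risk $B$ in total is then confined to the budget set with every $N_t$ equal to $\bar n=B(1+f)/f$. We call this the *uniform budget set*. Other choices of $K$ can express limits due to liquidity.

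**Payments.** A payment rule maps the reports to payments $w_i\ge0$. It has *pot* $W$ if $\sum_iw_i\le W$ for all reports. A randomized rule can always be replaced by its expectation.

As in FLP, a rule is *truthful* if honest reporting is a best response to honest peers, for every arbiter, every portfolio and every realization of his signals. We write $W^*$ for the smallest pot of a truthful rule.

## 3 Mechanism

> 1. **Market stage.** The $T$ markets trade and close. All fees go into one pot.
> 2. **Arbitration stage.**
>    - (a) Each arbiter submits one sealed ballot containing all $T$ reports.
>    - (b) Each share pays the fraction of positive reports in its market.
>    - (c) The pot is distributed by one of the three rules below.
>
> *Figure 1: Pooled arbitration.*

### Market stage

Trading and settlement are the same as in FLP. If $M$ is the traders' total worst-case loss, averaged over the markets, then the fees raise $fMT$.

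### Arbitration stage

To save money, the same dollar must be at risk in many markets, so payments must be nonlinear in an arbiter's performance. The most obvious nonlinear rule fails.

**Example 1.** Suppose that $\mu_1^t=0.9$ and $\mu_0^t=0.4$ in every market, and that we pay a bonus for agreeing with a peer more than $h$ times. An honest arbiter whose signals are all 1 expects $0.9T$ agreements. One whose signals are all 0 expects $0.6T$. Any $h$ is at least $0.15T$ away from one of these numbers. For that arbiter, a single report affects the bonus with exponentially small probability.

Each of our rules avoids this problem by making an honest arbiter's prospects independent of his own signals. Arbiters are indexed modulo $m$, and all lotteries are independent given the reports.

*The threshold rule.* Let $c_t=(\mu_0^t+\mu_1^t)/2$ be the midpoint used by FLP. In market $t$, arbiter $i$ earns a point with probability
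$$\tfrac12+\tfrac{\delta}{\delta_t}\big(\hat x_{it}-\tfrac12\big)\big(\hat x_{i+1,t}-c_t\big).$$
He receives $W/m$ if he earns more than $h$ points, where $h$ is a mode of $\mathrm{Bin}(T-1,\frac12+\frac\delta4)$.

*The reputation rule.* Associate with arbiter $i$ the triple $\{i,i+1,i+2\}$. It meets the triples of at most four other arbiters. Greedy coloring therefore divides the arbiters into at most five *leagues*, within each of which the triples are disjoint. A league has at most $m/3$ members. Define
$$R=\max\Big\{\Lambda,\frac{\|N\|_2}{\sqrt{\ln m}}\Big\},\qquad a_t=\frac{N_t}R\le1,\qquad c_t^*=\frac{\mathbb E[\theta_t^2(1-\theta_t)]}{\mathbb E[\theta_t(1-\theta_t)]}.$$
Draw a *mark* $A_{it}\in\{-1,1\}$ with mean $(\hat x_{it}-\hat x_{i+1,t})(\hat x_{i+2,t}-c_t^*)$. An arbiter $i$ in league $L$ has reputation and payment
$$Z_i=\prod_t(1+a_tA_{it}),\qquad w_i=\frac W5\cdot\frac{Z_i}{m+\sum_{j\in L}Z_j}.$$

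*The tournament.* For $z\in\{0,1\}^m$, let $z^i$ be $z$ with entry $i$ flipped, and define
$$s_{it}(z)=1-\frac{P_t(z^i)}{P_t(z)}.$$
Given weights $\lambda\ge0$, arbiter $i$ scores $S_i=\sum_t\lambda_ts_{it}(\hat x_t)$. The platform takes part as player 0, with $s_{0t}=0$ and $S_0=0$. The players with the highest score split the pot equally.

### Analysis

Fix an arbiter and his signals, and suppose that the others are honest. His *loss* from lying on $D$ is the decrease in his expected payment when he flips exactly the reports in $D$.

**Lemma 1.** *A rule is truthful if and only if, for every arbiter, every realization of his signals and every $D$, the loss from lying on $D$ is at least $\Lambda(D)/m$.*

*Proof.* Lying on $D$ changes the value of portfolio $n$ by $\frac1m\sum_{t\in D}n_t(1-2x_{it})$. By sign symmetry, the maximum of this over $K$ is $\Lambda(D)/m$. Randomized deviations are mixtures of these. ∎

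**Theorem 1.** *For the uniform budget set, the threshold rule is truthful with*
$$W=\frac{2\bar n}{\delta}\sqrt{3T-2}.$$

*Proof.* Given an arbiter's signals, his points are independent across markets. Whatever his signal, he earns a point with probability $\frac12+\frac\delta4$ if he is honest and $\frac12-\frac\delta4$ if he lies.

Let $Q\sim\mathrm{Bin}(T-1,\frac12+\frac\delta4)$ and $p=\Pr(Q=h)$. One lie loses $\frac Wm\cdot\frac\delta2\cdot p$, and further lies can only increase the loss.

Adding an independent uniform variable on $[0,1]$ to $Q$ gives a variable with density at most $p$ and variance at most $\frac{T-1}4+\frac1{12}=\frac{3T-2}{12}$. Among densities bounded by $p$, the uniform one has the least variance, namely $1/(12p^2)$. Hence $p\ge(3T-2)^{-1/2}$, and the loss is at least $\bar n/m$. ∎

At $T=1$ this is the FLP bound. The proof uses only $\mu_0^t$, $\mu_1^t$ and independence across markets.

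We next bound the pot of an arbitrary rule. Let
$$H(\lambda)=\mathbb E\max\{0,S_1,\dots,S_m\}$$
be the expected winning score of the tournament under honest reporting.

**Lemma 2.** *Every truthful rule satisfies $W\ge\Lambda$, and $W\,H(\lambda)\ge\sum_t\lambda_tN_t$ for all $\lambda\ge0$.*

*Proof.* Payments are nonnegative, so Lemma 1 with $D=[T]$ gives $\mathbb Ew_i\ge\Lambda/m$. Summing over $i$ gives the first claim.

Flipping entry $(i,t)$ is an involution on signal profiles. Averaged over his signals, the payment of an arbiter who lies only in market $t$ is therefore $\mathbb E[w_i(x)(1-s_{it}(x_t))]$. Lemma 1 gives $\mathbb E[w_is_{it}]\ge N_t/m$. Multiplying by $\lambda_t$ and summing over $i$ and $t$,
$$\sum_t\lambda_tN_t\le\mathbb E\sum_iw_iS_i\le W\,H(\lambda).\qquad∎$$

To match this bound, arbiters must compete for the pot. This creates a new danger, since a lie might damage a rival's score. The leagues prevent such sabotage, and the choice of $c_t^*$ removes the problem in Example 1. Put $\gamma=\varepsilon\delta$.

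**Lemma 3.** *Fix an arbiter $i$ in league $L$ and his signals. Suppose that he lies on $D$ and the others are honest. Then the marks $(A_{jt})_{j\in L,\,t\in[T]}$ are independent. The marks $A_{it}$ with $t\in D$ have mean at most $-\gamma$, and all the others have mean zero.*

*Proof.* The markets are independent, so fix one and drop its index. Given $\theta$ and $x_i$, the marks in $L$ are independent because their triples are disjoint. For $j\ne i$, the conditional mean of $A_j$ is $(\theta-\theta)(\theta-c^*)=0$. These marks are therefore independent fair signs, jointly independent of $(\theta,x_i,A_i)$.

If $i$ reports $r$, his mark has mean $\mathbb E[(r-\theta)(\theta-c^*)\mid x_i]$. For $r=x_i$, this is a multiple of $\mathbb E[\theta(1-\theta)(\theta-c^*)]=0$. A lie therefore gives mean $-(c^*-\mu_0)$ if $x_i=0$, and $-(\mu_1-c^*)$ if $x_i=1$.

Since $c^*=\mathbb E[\theta^2\mid x_i=0]/\mu_0$ and $\mu\ge\mu_0$,
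$$c^*-\mu_0=\frac{\operatorname{Var}(\theta\mid x_i=0)}{\mu_0}=\frac{\mathbb E[(1-\theta)(\theta-\mu_0)^2]}{(1-\mu)\mu_0}\ge\frac{\varepsilon\operatorname{Var}\theta}{(1-\mu)\mu}\ge\gamma.$$
Exchanging the labels 0 and 1 gives $\mu_1-c^*\ge\gamma$. ∎

We can now prove the main result.

**Theorem 2.** *For every portfolio set $K$, with $R=\max\{\Lambda,\|N\|_2/\sqrt{\ln m}\}$,*
$$\varepsilon R\ \le\ W^*\ \le\ \frac{56}{\varepsilon\delta}\,R.$$
*The reputation rule achieves the upper bound.*

*Proof.* We begin with the lower bound. Under honest reporting, $s_{it}$ has mean zero. It lies in an interval of length $1/\varepsilon$, because $0\le P_t(z^i)/P_t(z)\le1/\varepsilon$. Take $\lambda=N$. Hoeffding's lemma gives $\mathbb Ee^{\beta S_i}\le\exp(\beta^2\|N\|_2^2/(8\varepsilon^2))$ for $\beta>0$. Since $e^{\beta H(N)}\le\sum_{i=0}^m\mathbb Ee^{\beta S_i}$,
$$H(N)\le\min_{\beta>0}\Big(\frac{\ln(m+1)}\beta+\frac{\beta\|N\|_2^2}{8\varepsilon^2}\Big)=\frac{\|N\|_2}\varepsilon\sqrt{\frac{\ln(m+1)}2}\le\frac{\|N\|_2\sqrt{\ln m}}\varepsilon.$$
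The two parts of Lemma 2 now give $W^*\ge\varepsilon R$.

For the upper bound, take $W=56R/\gamma$. Each league receives at most $W/5$, so the pot is never exceeded. Suppose that $i$ lies on $D\ne\emptyset$. His payment is nondecreasing in his marks, so by Lemma 3 we may assume that those in $D$ have mean exactly $-\gamma$.

Couple the honest and dishonest marks by starting with fair signs and changing each $+1$ in $D$ to $-1$ independently with probability $\gamma$. Let $Z\ge Z'$ be the two reputations, and put
$$\Delta=Z-Z',\qquad Y=m+\sum_{j\in L\setminus\{i\}}Z_j.$$
By Lemma 3, $Y$ has the same law in both cases and can be taken independent of $(Z,Z')$. Also $Y\ge m$ and $\mathbb EY\le4m/3$. The loss is
$$\frac W5\,\mathbb E\frac{Y\Delta}{(Z+Y)(Z'+Y)}\ \ge\ \frac{Wm}5\,\mathbb E\frac{\Delta}{(Z+Y)^2}.\tag{1}$$

Write $b_t=\gamma a_t$ and $\kappa_t=(1+a_t)/(1+a_t^2)$. Then $1\le\kappa_t\le\frac54$ and $\kappa_tb_t\le1$. A market $t\in D$ contributes the factor $1-b_t$ to $\mathbb EZ'$ and the factor $1+a_t^2-b_t(1+a_t)$ to $\mathbb E[ZZ']$. Hence
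$$u:=\mathbb E\Delta=1-\prod_{t\in D}(1-b_t),\qquad \mathbb E[\Delta Z]=\prod_{t=1}^T(1+a_t^2)\cdot\Big(1-\prod_{t\in D}(1-\kappa_tb_t)\Big).$$
We have $\prod_t(1+a_t^2)\le\exp(\|N\|_2^2/R^2)\le m$. Telescoping over $D$ gives
$$1-\prod_{t}(1-\kappa_tb_t)=\sum_t\kappa_tb_t\prod_{t'<t}(1-\kappa_{t'}b_{t'})\le\frac54\sum_tb_t\prod_{t'<t}(1-b_{t'})=\frac54u.$$
Thus $\mathbb E[\Delta(Z+Y)]\le(\frac54+\frac43)mu=\frac{31}{12}mu$. Jensen's inequality for $y\mapsto y^{-2}$, under the probability measure with density $\Delta/u$, yields
$$\mathbb E\frac\Delta{(Z+Y)^2}\ge\frac{u}{(31m/12)^2}\ge\frac u{7m^2}.$$
Finally, $\Lambda(D)\le\sum_{t\in D}N_t$ and $\gamma\Lambda(D)\le R$, so
$$u\ge1-e^{-\gamma\Lambda(D)/R}\ge(1-e^{-1})\,\gamma\Lambda(D)/R.$$
By (1), the loss is at least $\frac{56}{35}(1-e^{-1})\Lambda(D)/m\ge\Lambda(D)/m$. ∎

The lower bound covers two natural variants. If each arbiter can be fined up to $F$, then adding $F$ to every payment shows that $W+mF\ge W^*$. If arbiters are assigned to markets with known voting weights $\omega_{it}\ge0$, where $\sum_i\omega_{it}=1$, then Lemma 2 holds with the same proof, using $\omega_{it}$ in place of $1/m$. In particular, assigning small random panels before the vote cannot improve the order of the pot.

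The second term in $R$ is the cost of always being able to pay. If only the expected expense mattered, we could pay $w_i=2\Lambda Z_i/(\gamma m)$ with $a_t=N_t/\Lambda$. The estimate for $u$ shows that this rule is truthful, and its expected cost is $2\Lambda/\gamma$. Its largest payment, however, can be exponential in $T$.

We now turn to exact optimality. Call market $t$ *balanced* if $\theta_t$ and $1-\theta_t$ have the same law. The tournament has no leagues, so a lie changes every rival's score, and we must show that this never helps.

**Lemma 4.** *Suppose that all markets are balanced and the other arbiters are honest. In any tournament, the expected share of an arbiter who lies on $D$ does not depend on his signals, and does not increase when $D$ is enlarged.*

*Proof.* Fix $i$, and let $v_t(z)=(s_{it}(z)-s_{jt}(z))_{j\ne i}$ be his vector of leads over the other players, including player 0. His share is a coordinatewise nondecreasing function of $\sum_t\lambda_tv_t(\hat x_t)$. Both $P_t$ and $v_t$ are unchanged when all $m$ entries are complemented. The laws of $v_t(x_t)$ and $v_t(x_t^i)$ are therefore unaffected by conditioning on $x_{it}$, which proves the first claim.

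For the second claim, fix a market and drop its index. By independence across markets, it suffices to show that $\mathbb E\varphi(v(x))\ge\mathbb E\varphi(v(x^i))$ for every nondecreasing $\varphi$.

A profile with $k$ ones has probability $\pi(k)=\mathbb E[\theta^k(1-\theta)^{m-k}]$. This function is convex and symmetric about $m/2$, so it is nondecreasing in $|k-m/2|$. For a profile $y$ of the other arbiters, let $k$ be its number of ones, and let $y0$ and $y1$ be its two completions. Then
$$\mathbb E\varphi(v(x))-\mathbb E\varphi(v(x^i))=\sum_y\big(\pi(k+1)-\pi(k)\big)\big(\varphi(v(y1))-\varphi(v(y0))\big).$$
Terms with $2k=m-1$ vanish, and complementing $y$ leaves a term unchanged. So we may assume that $k\ge m/2$, in which case $\pi(k+1)\ge\pi(k)$. It remains to check that $v(y1)\ge v(y0)$ in each coordinate.

- The lead over the platform is $1-\pi(k)/\pi(k+1)\ge0$ at $y1$, and $1-\pi(k+1)/\pi(k)\le0$ at $y0$.
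- If $y_j=1$, the lead over $j$ is $0$ at $y1$, and $(\pi(k-1)-\pi(k+1))/\pi(k)\le0$ at $y0$.
- If $y_j=0$, the lead over $j$ is $(\pi(k+2)-\pi(k))/\pi(k+1)\ge0$ at $y1$, and $0$ at $y0$.

Every term is therefore nonnegative. ∎

**Theorem 3.** *For balanced markets and any budget set,*
$$W^*=\max_{\lambda\ge0,\ \lambda\ne0}\frac{\sum_t\lambda_tN_t}{H(\lambda)}.$$
*This pot is achieved by a tournament whose weights are drawn at random after the vote. If the markets are identically distributed and the budget set is uniform, then equal weights are optimal and $W^*=\bar nT/H(1,\dots,1)$.*

*Proof.* Since $\delta_t>0$, each $s_{it}$ is nonconstant. For $\lambda\neq0$, the score $S_i$ thus has mean zero and positive variance, so $H(\lambda)>0$. By continuity and homogeneity, the maximum exists. Call it $W^\circ$. Lemma 2 gives $W^*\ge W^\circ$.

For a tournament $\tau$, let $g_t(\tau)$ be the expected share that an arbiter loses by lying only in market $t$. It is the same for all arbiters and, by Lemma 4, for all signals. As in Lemma 2, $g_t(\tau)=\mathbb E[\mathrm{share}_i\cdot s_{it}]$. The tournament $\tau_\lambda$ with weights $\lambda$ gives shares only to the highest scorers, so
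$$m\sum_t\lambda_tg_t(\tau_\lambda)=H(\lambda).\tag{2}$$

There are finitely many report profiles and finitely many possible sets of winners, so there are finitely many distinct tournaments. Consider the zero-sum game in which the designer chooses $\tau$, an opponent chooses $t$, and the designer receives $mW^\circ g_t(\tau)-N_t$. By (2), the designer can answer any mixed strategy $\lambda$ with a nonnegative payoff.

The minimax theorem gives a distribution over tournaments with $W^\circ\,\mathbb Eg_t(\tau)\ge N_t/m$ for every $t$. By Lemma 4, lying on $D$ then loses at least $\max_{t\in D}N_t/m=\Lambda(D)/m$.

For identical markets and equal weights, all $g_t$ coincide. By (2), the pot $\bar nT/H(1,\dots,1)$ suffices, and by Lemma 2 it is necessary. ∎

The score has a simple meaning in the two-state model with a uniform prior and signal accuracy $q>\frac12$. Let $p_{it}$ be the posterior probability, given all reports, that $i$ is right about market $t$. Then
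$$s_{it}=1-p_{it}\frac{1-q}q-(1-p_{it})\frac q{1-q}=\frac{2q-1}{q(1-q)}\,(p_{it}-q).$$
The pot goes to the arbiter with the most expected correct reports, provided that this number exceeds $qT$.

Theorem 3 also gives the sharp constant in the square-root law.

**Corollary 1.** *Consider identically distributed balanced markets and the uniform budget set, and let $\sigma^2=\mathbb E\frac{(2\theta-1)^2}{\theta(1-\theta)}$. Then*
$$\lim_{m\to\infty}\ \lim_{T\to\infty}\ \frac{W^*}{\bar n}\sqrt{\frac{2\ln m}{T}}=\frac1\sigma.$$

*Proof.* For fixed $m$, the central limit theorem and bounded second moments give $H(1,\dots,1)/\sqrt T\to\mathbb E\max\{0,G_1,\dots,G_m\}$. Here $G$ is a centered exchangeable Gaussian vector, with the variance $\sigma_m^2$ and covariance $r_m$ of the single-market scores.

If $\hat\theta_i$ is the posterior mean of $\theta$ given the other arbiters' signals, then
$$s_i=\frac{(x_i-\hat\theta_i)(2\hat\theta_i-1)}{\hat\theta_i(1-\hat\theta_i)}.$$
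As $m\to\infty$, martingale convergence and the law of large numbers give $\hat\theta_i\to\theta$ almost surely. By bounded convergence, $\sigma_m^2\to\sigma^2$ and $r_m\to0$.

Let $\xi_1,\dots,\xi_m$ be independent standard normals, and let bars denote averages. The vector $(G_i-\bar G)_i$ has the law of $\sqrt{\sigma_m^2-r_m}\,(\xi_i-\bar\xi)_i$. Hence
$$\mathbb E\max_iG_i=\sqrt{\sigma_m^2-r_m}\ \mathbb E\max_i\xi_i\sim\sigma\sqrt{2\ln m}.$$
Including 0 in the maximum adds at most $\mathbb E|G_1|=O(1)$. ∎

Our last result identifies two conditions without which pooling fails.

**Theorem 4.**

*(a) Suppose that the markets are observed and voted on one at a time, and that the reports are published after each vote. If honesty is a best response after every history, then $W\ge\|N\|_1$.*

*(b) Suppose that ballots are sealed, but an arbiter may misread each signal independently with a privately known probability $\rho\in[0,\eta]$, where $\eta<\frac12$. If reporting what he reads is always a best response to honest, error-free peers, then $W\ge\eta\|N\|_1$.*

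*Proof.* (a) Let $V(y)$ be the expected payment of arbiter $i$ after the history of reports $y$, when all later reports are honest. Every history has positive probability under honest play. Let $t$ be the next market. Deterring a lie in that market alone requires, after averaging over $i$'s signal,
$$V(y)-\mathbb EV(y,x_t^i)\ge N_t/m.$$
Some profile $z$ therefore has $V(y,z)\le V(y)-N_t/m$. Follow such profiles from the empty history to the end. The final payment is nonnegative, so $V(\emptyset)\ge\|N\|_1/m$. Now sum over $i$.

(b) Let $U(\rho_1,\dots,\rho_T)\ge0$ be $i$'s expected payment when his report in market $t$ differs from $x_{it}$ independently with probability $\rho_t$. This function is affine in each variable. A lie in market $t$ replaces $\rho_t$ by $1-\rho_t$. Thus $-(1-2\rho)\,\partial_tU\ge N_t/m$ at each point $(\rho,\dots,\rho)$ with $\rho\le\eta$, and in particular $-\partial_tU\ge N_t/m$ there. Integrating along the diagonal gives $U(0,\dots,0)\ge\eta\|N\|_1/m$. Again sum over $i$. ∎

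By part (a), when votes are published, running FLP separately in each market is optimal to within a factor of $2/\delta$. No system of payments based on voting records can restore the square root.

Part (b) has the right order for the uniform budget set. Suppose that $\eta\le\varepsilon\delta/8$. Errors by an arbiter and his peer move his belief about the peer's report by at most $2\eta/\varepsilon$. In the threshold rule, each point probability then moves by at most $\eta/\varepsilon$, and a lie still lowers it by at least $\delta/4$.

Now draw $h$ after the vote, uniformly from the integers within $\ell=\sqrt T+\eta T/\varepsilon$ of $(T-1)(\frac12+\frac\delta4)$. By Chebyshev's inequality, the points from any $T-1$ honest reports total $h$ with probability at least $3/(8\ell+4)$. A pot of $O(\bar n\ell/\delta)$ therefore suffices. For fixed $m$, $\varepsilon$ and $\delta$, the optimal pot is $\Theta(\bar n(\sqrt T+\eta T))$.

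## 4 Parameter Calibration

We now convert the pot into a fee, using the uniform budget set and treating trading volume as given, as FLP do. The mechanism finances itself when $fMT\ge W$. By Theorem 1, it is enough that
$$\frac{f^2}{1+f}\ \ge\ \frac{2B}{\delta M}\cdot\frac{\sqrt{3T-2}}T.\tag{3}$$
The table evaluates (3) at $\delta=0.5$. Its first row is the FLP guarantee for traders who may enter repeatedly.

| $T$ | Fee when $B/M=0.1\%$ | Largest $B/M$ at a $5\%$ fee |
|---:|---:|---:|
| 1 | 6.5% | 0.06% |
| 10 | 4.7% | 0.11% |
| 100 | 2.7% | 0.34% |
| 1000 | 1.5% | 1.09% |

For $T\ge\ln m$, Theorem 2 shows that the smallest self-financing fee satisfies
$$\frac{\varepsilon B}{M\sqrt{T\ln m}}\ \le\ \frac{f^2}{1+f}\ \le\ \frac{56B}{\varepsilon\delta M\sqrt{T\ln m}}.$$
With $B/M$, $\varepsilon$ and $\delta$ fixed, the optimal fee is therefore $\Theta((T\ln m)^{-1/4})$. The constant for the reputation rule is large, so at realistic panel sizes the threshold rule or the tournament gives the better guarantee.

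## 5 Conclusion

We have determined, up to constants depending on signal quality, the pot needed to settle a batch of independent markets whose arbiters hold hidden positions. With sealed ballots, it grows as the square root of the number of markets and shrinks slowly with the size of the panel. For balanced markets and budget sets, we have found the optimal rule exactly.

The exact pot for unbalanced markets remains open. Like FLP, we establish that honesty is an equilibrium, and we do not exclude collusion or uninformative equilibria. We have also left out the cost of looking up each outcome, which grows with the batch. Together with correlation between markets and uncertainty about arbiters' accuracy, that cost should determine how many markets a platform pools.
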